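# Exact Minimax Error of the Gradient Method with a Fixed Parameter μ ≤ 1/L under Independent Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient method with a fixed parameter $\mu$ and an additive random perturbation chosen in advance. The cost function has an $L$-Lipschitz gradient, is dissipative at infinity and has finitely many critical points. For $\mu L\le 1$ and perturbations independent in time, the smallest asymptotic error that can be guaranteed for the iterates is exactly $\mu L/(4-\mu L)$ times the total depth of the local minima, in every dimension. Slowly decreasing Gaussian noise attains this value, and no other laws or schedules improve on it. In particular, no independent perturbation makes the iterates converge in probability to a global minimum of every such function, however small $\mu$ is. The impossibility extends to perturbations with arbitrary dependence in time when $\mu L\ge1$, and for every $\mu$ when the iterates are projected on an interval.

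**Key words.** Global optimization, random perturbations, simulated annealing, fixed step size, minimax error.

## 1. Introduction

Let $J$ be a cost function on $E=\mathbb R^N$, with minimum value $m$ and $L$-Lipschitz gradient. Pogu and Souza de Cursi [11] proposed to minimize $J$ as follows:

- choose a parameter $\mu>0$ and a point $X_0=x_0$;
- draw random vectors $P_n$ and set
$$X_{n+1}=Q(X_n)+P_n,\qquad Q(x)=x-\mu\nabla J(x).\tag{1}$$

Their idea was that a suitable perturbation should lead to a global minimum with no need to let $\mu$ tend to zero. Their analysis concerns the best value found, $\min_{i\le n}J(X_i)$, which tends to $m$ for pure random search as well. We ask whether the iterates themselves can be led to a global minimum, as in simulated annealing, and which perturbation comes closest.

Convergence of the current state is classical for finite annealing chains [6] and for diffusions [2], [5]. For recursions it has been proved with steps tending to zero (see [4] and, more recently, [16], [18]). Results with a constant step, such as [12], keep the temperature fixed and reduce the step according to the required accuracy.

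When the step stays fixed and the noise vanishes, the limit is governed by a quasi-potential. The general theory is due to Kifer [8], following Freidlin and Wentzell [3], and escape rates of noisy maps are studied in [13], [15]. It is also known that some noises do not select the global minimum: see [10] for Lévy noise and [1] for stochastic gradients in the limit of small steps. These works analyze given models of noise. We know of no earlier bound valid for all laws and all schedules, nor of a determination of the best one.

Let $e(J,P)$ be the asymptotic error of $J(X_n)$ in probability, and let $D(J)$ be the total depth of the local minima. Both are defined in Section 2, together with the class of cost functions. Our main result is that, for $\mu L\le1$, every $N\ge1$ and every $K\ge2$,
$$\min_{P\ \text{independent}}\ \ \sup_{J\ \text{with}\ K\ \text{local minima}}\ \frac{e(J,P)}{D(J)}=\frac{\mu L}{4-\mu L}.\tag{2}$$
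The laws of the $P_n$ are arbitrary. They may be heavy-tailed, discrete or biased, and may vary with $n$ in any way.

The lower bound is proved in Section 3. For each independent perturbation we construct a smooth function such that, at infinitely many times and with probability bounded away from zero, $X_n$ is no better than the *worst* local minimum. The upper bound is proved in Section 4 for Gaussian noise. It also gives the sharp threshold on $\mu$ below which the iterates do converge to a global minimum. Section 5 drops independence and shows that no perturbation works for all functions if $\mu L\ge1$, or if the iterates are projected on an interval. Three routine arguments are given in the Appendix.

## 2. Perturbations and Their Asymptotic Error

### 2.1. NOTATION AND ASSUMPTIONS ON THE COST FUNCTION

The Euclidean norm and inner product are written $|\cdot|$ and $(\cdot,\cdot)$. The class $\mathcal J_L$ consists of the functions $J\in C^1(E)$ such that
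$$|\nabla J(x)-\nabla J(y)|\le L|x-y|\quad\text{for all }x,y;\tag{3.1}$$
$$(\nabla J(x),x)\ge\eta|x|^2\quad\text{for some }\eta>0\text{ and all large }|x|;\tag{3.2}$$
$$\text{the set }\mathcal C\text{ of critical points of }J\text{ is finite.}\tag{3.3}$$
We denote by $x^*$ a global minimizer. Let $\nu(h)$ be the number of connected components of $\{J<h\}$. Each component is bounded and contains a local minimizer, and $\nu(h)=1$ for large $h$. The *total depth* is the finite number
$$D(J)=\int_m^\infty(\nu(h)-1)\,dh.\tag{4}$$
It adds up, over the local minimizers other than $x^*$, the height to be climbed in order to reach a lower one, ties being broken arbitrarily. These heights are the depths of Hajek [6]. We have $D(J)>0$ as soon as there are two local minima.

### 2.2. THE PERTURBATION

A *perturbation* is any sequence $P=\{P_n\}_{n\ge0}$ of random vectors in $E$. It is chosen before $J$ and does not react to the iterates. It is *independent* if the $P_n$ are independent. The point $x_0$ is arbitrary and fixed. The *asymptotic error* is
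$$e(J,P)=\inf\{\delta>0:\ \mathbb P(J(X_n)>m+\delta)\to0\}\in[0,\infty].$$
Thus $e(J,P)=0$ means that $X_n$ approaches the set of global minimizers in probability.

The *Gaussian perturbations* are $P_n=\lambda_nZ_n$, where the $Z_n$ are independent standard Gaussian vectors and either
$$\lambda_n^2=1/\sqrt{\log(n+2)}\tag{5.1}$$
or, as in [11],
$$\lambda_n^2=c/\log(n+d),\qquad c>0,\ d>1.\tag{5.2}$$

REMARK. In [11] the $Z_n$ are conditioned to lie in a ball. We do not truncate them, because a uniformly small perturbation cannot leave the neighbourhood of an attracting nondegenerate local minimizer. For the same reason Theorem 4.2 of [11] fails as stated when $d$ is large: estimate (36) there omits the indicator of the ball.

### 2.3. TWO REDUCTIONS

We set $\kappa=\mu L$. Replacing $(J,\mu)$ by $(\mu J,1)$ leaves (1) unchanged and multiplies $e$ and $D$ by $\mu$. *In all proofs and auxiliary propositions we therefore take $\mu=1$ and $L=\kappa$.*

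Lower bounds need only be proved for $N=1$. Indeed, adding $\frac\kappa2(x_2^2+\dots+x_N^2)$ to a function of $x_1$ preserves (3.1)–(3.3), the critical values and $D$. It also leaves the recursion for the first coordinate unchanged.

## 3. A Lower Bound for Every Independent Perturbation

In this section $\kappa\le1$, and the constructions are in dimension one. Hence $Q$ is nondecreasing.

The idea is the following. To climb a slope of gradient $1$ and length $\ell$ in $T$ steps, the perturbations must add up to $\ell+T$. The same perturbations then climb a slope of gradient $\gamma$ and length $\ell+T-\gamma T$. Only $T$ points of that slope are visited, and the gradient can be raised between them unnoticed. For a good choice of $\gamma$, the second slope is higher than the first by a factor of about $4/(4-\kappa)$ or more, whatever $T$ is.

Let $\ell$ be large and set
$$\sigma=\kappa/2,\qquad w=4/\kappa,\qquad\rho=\ell+2w,\qquad T_0=\lceil2\rho/\sigma\rceil.$$
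A *word* is a finite real sequence $p=(p_0,\dots,p_{T-1})$. It acts on the line by applying $x\mapsto Q(x)+p_k$ for $k=0,\dots,T-1$ in turn. Put $S_k=\sum_{i<k}(p_i-1)$. We call $p$

- a *push* if $0<S_k<\ell$ for $0<k<T$, and $S_T\ge\ell$;
- a *pull* if $-p$ is a push;
- *safe* if no string of consecutive letters of $p$ is a pull;
- a *pause* if $T=T_0$ and all $|p_k|\le\sigma/2$.

The first and last letters of a push exceed $1$, and $S_k$ decreases by more than $\ell$ during a pause. Therefore
$$\text{a push cannot begin in a pause, end in a pause, or contain a pause.}\tag{6}$$

A *hump* of width $r$ is a function $g\in C^\infty[0,r]$, positive on $(0,r)$, with $|g'|\le\kappa$, equal to $\sigma x$ near $0$ and to $\sigma(r-x)$ near $r$. It is extended by zero, and its *area* is $\int g$. A push of length $T$ *clears* $g$ if there are numbers $y_0,\dots,y_T$ such that $y_0=-1$, $y_T\ge r+1$ and
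$$-\rho\le y_k\le r+\rho,\qquad y_{k+1}\le y_k-g(y_k)+p_k\qquad(0\le k<T).\tag{7}$$

PROPOSITION 3.1. *There is a constant $c_\kappa$ with the following property. For large $\ell$, there is a finite set $\mathcal G$ of humps, each of area*
$$A=\frac{4\ell}{4-\kappa}-c_\kappa,$$
*such that every push clears some member of $\mathcal G$.*

*Proof.* The terms $O(1)$ below are bounded in terms of $\kappa$ only. We first obtain (7) for finitely many piecewise linear functions $\bar g$.

1. Let $T>8\ell$. Take $r=4\ell-2$ and
$$\bar g(x)=\min\{\tfrac12,\kappa x,\kappa(r-x)\}\ \text{ on }[0,r],\qquad y_k=-1+S_k+\min\{k/2,4\ell\}.$$
Then $y_{k+1}-y_k\le p_k-\frac12$, so (7) holds. Also $y_T\ge r+1$ and $\int\bar g=2\ell+O(1)$.

2. Let $T\le8\ell$. Define
$$\gamma=1\ \text{ if }T\le\kappa\ell/8,\qquad\gamma=\frac{2-\kappa}{4-\kappa}\cdot\frac{\ell+T}{T}\ \text{ otherwise.}$$
In both cases $0<\gamma=O(1)$. Round the partial sums by setting $s_k=\lfloor\ell S_k\rfloor/\ell$ for $k<T$, and $s_T=\ell$. Put
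$$y_k=-1+s_k+k(1-\gamma-1/\ell),\qquad r=y_T-1=\ell+T-\gamma T+O(1).$$
Then $r\ge\ell/2-O(1)$ and $y_{k+1}-y_k\le p_k-\gamma$. The number $k(1-\gamma-1/\ell)$ lies between $0$ and $r+2-\ell$, so $-\ell-1\le y_k\le r+\ell+1$.

   Let $Y=\{y_0,\dots,y_{T-1},\gamma/\kappa,r-\gamma/\kappa\}$. Then (7) holds for
$$\bar g(x)=\min\{\gamma+\kappa\operatorname{dist}(x,Y),\ \kappa x,\ \kappa(r-x)\}\quad\text{on }[0,r].$$
Because of the rounding, only finitely many functions $\bar g$ occur.

3. We estimate their areas. The interval $[\gamma/\kappa,r-\gamma/\kappa]$ has length $r'=r+O(1)$, and $Y$ cuts it into at most $T$ pieces. A piece of length $l$ contributes $\gamma l+\kappa l^2/4$. By the Cauchy–Schwarz inequality,
$$\int\bar g\ge\gamma r'+\frac{\kappa r'^2}{4T}.$$
If $T\le\kappa\ell/8$, the last term is at least $2\ell-O(1)$. Otherwise $r'=2(\ell+T)/(4-\kappa)+O(1)$, and the right side equals
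$$\frac{(\ell+T)^2}{(4-\kappa)T}+O(1)\ \ge\ \frac{4\ell}{4-\kappa}-O(1).$$

4. For a suitable $c_\kappa$, all the areas exceed $A$. Below each $\bar g$ lies a hump of the same width and of area exactly $A$ (Appendix A1). Lowering the function preserves (7). ∎

We now build the cost functions. Fix a hump $g_0\le1$ of width $\rho$, with $g_0=1$ on $[w,\rho-w]$ and $g_0\ge\sigma$ on $[1,\rho-1]$. Its area is $A_0=\ell+O(1)$, so $A_0<A$ for large $\ell$. Given $g_1,\dots,g_{K-1}\in\mathcal G$, of widths $r_j$, set
$$b_0=-\rho,\qquad a_j=b_{j-1}+\rho,\qquad b_j=a_j+r_j.$$
The corresponding *staircase* is defined by $J(0)=0$ and
$$J'(x)=\begin{cases}\sigma x,&x\le a_1=0,\\ g_j(x-a_j),&a_j\le x\le b_j,\quad 1\le j<K,\\ -g_0(x-b_j),&b_j\le x\le a_{j+1},\quad 1\le j<K,\\ \sigma(x-a_K),&x\ge a_K.\end{cases}$$
It is a $C^\infty$ member of $\mathcal J_\kappa$ with nondegenerate critical points. Its local minimizers are $a_1,\dots,a_K$, and the highest has value $m'=J(a_K)$. Moreover
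$$m'-m=(K-1)(A-A_0),\qquad D(J)=(K-1)A_0.\tag{8}$$
For given $\ell$ and $K$ there are finitely many staircases. Put $E_j=[a_j-1,\infty)$.

PROPOSITION 3.2. *For a staircase and $1\le j\le K$:*

(i) *a pause maps $[b_{j-1}+1,\infty)$ into $E_j$;*

(ii) *a safe word maps $E_j$ into $[b_{j-1}+1,\infty)$;*

(iii) *if $j<K$, a push which clears $g_j$ maps $E_j$ into $[b_j+1,\infty)$.*

*Proof.* Let $x_k$ be the successive images of a point.

1. We have $J'\le-\sigma$ on $[b_{j-1}+1,a_j-1]$. Since $Q$ is nondecreasing, $|p|\le\sigma/2$ implies
$$Q(x)+p\ge\min\{x,a_j-1\}+\sigma/2\tag{9}$$
for $x\ge b_{j-1}+1$, and for all $x$ if $j=1$. This gives (i).

2. Let $R_0=0$ and $R_{k+1}=\max\{0,R_k-p_k-1\}$. If $R_k$ reached $\ell$, the letters read since its last zero would form a pull. So $R_k<\ell$ for a safe word. The points $y_k=a_j-w-R_k$ then lie in $[b_{j-1}+w,a_j-w]$, where $J'\le-1$. Hence $x_k\ge y_k$ implies $x_{k+1}\ge y_k+1+p_k\ge y_{k+1}$. Induction gives (ii).

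3. We have $J'(a_j+y)\le g_j(y)$ for $-\rho\le y\le r_j+\rho$. With the $y_k$ of (7), induction gives $x_k\ge a_j+y_k$, and (iii) follows. ∎

THEOREM 3.3. *Let $\mu L\le1$, $N\ge1$, $K\ge2$ and $0<\varepsilon<1$. For every independent perturbation there is a $C^\infty$ function $J\in\mathcal J_L$, with nondegenerate critical points and exactly $K$ local minima, whose highest local minimum value $m'$ satisfies*
$$m'-m\ge(1-\varepsilon)\frac{\mu L}{4-\mu L}D(J),\qquad\limsup_{n\to\infty}\mathbb P(J(X_n)\ge m')>0.$$

*Proof.* By (8), we can fix $\ell$ so that every staircase satisfies the first inequality. So do the copies $s^2J((x-a)/s)$, where $s\ne0$ and $a\in\mathbb R$, and these belong to $\mathcal J_\kappa$. Suppose that
$$\mathbb P(J(X_n)\ge m')\to0\quad\text{for every copy of every staircase.}\tag{10}$$

1. *The perturbation tends to zero in probability.* For the copy with $a=0$ and scale $s>0$, the set $\{J<m'\}$ and its image under $Q$ lie within $O(s)$ of the origin. By (10), with probability tending to one, both $X_n$ and $X_{n+1}$ belong to this set, and then $|P_n|=O(s)$. The scale $s$ is arbitrary.

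2. *Pushes and pulls do not die out.* Let $\alpha_n^+$ be the probability that $(P_n,\dots,P_{n+T-1})$ is a push for some $T$. Define $\alpha_n^-$ likewise for pulls. Both tend to zero by step 1.

   Suppose that $\sum\alpha_n^-<\infty$, and choose $t$ with $\sum_{n\ge t}\alpha_n^-\le\frac12$. Translate a staircase far enough to the left that $X_t$ belongs to the translate of $E_K$ with probability at least $\frac12$. This is possible because $Q(x)\to+\infty$ as $x\to+\infty$. Independently, with probability at least $\frac12$, no pull begins at or after $t$. Since $J\ge m'$ on $[b_{K-1},\infty)$, Proposition 3.2(ii) gives $\mathbb P(J(X_n)\ge m')\ge\frac14$ for all $n\ge t$, contrary to (10). Hence $\sum(\alpha_n^++\alpha_n^-)=\infty$.

3. *Blocks.* From a large index on, cut the time axis into consecutive blocks, on each of which
$$\tfrac13\le\sum(\alpha_n^++\alpha_n^-)\le\tfrac12.\tag{11}$$
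The *core* of a block is obtained by removing its first $T_0$ and last $2T_0$ indices. On the core of every late block, $\sum\alpha_n^+\ge\frac17$ or $\sum\alpha_n^-\ge\frac17$. Call the block *positive* in the first case.

   Arrange the blocks in consecutive groups of $2K$. Hypothesis (10) is invariant under reflection of the line. We may thus assume that infinitely many groups contain at least $K-1$ positive blocks.

4. *Two events.* A block *holds* if its word has the form
$$(\text{safe})(\text{pause}),$$
and it *lifts* if its word has the form
$$(\text{safe})(\text{pause})(\text{push})(\text{pause})(\text{safe})(\text{pause}).$$
Safe words may be empty. By (11) and step 1, a late block holds with probability at least $\frac12-o(1)$. We claim that a late positive block $[t,t')$ lifts with probability at least $\frac1{30}$.

   For $n$ in the core and $T\ge1$, let $F_{n,T}$ be the intersection of the following five independent events:

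   a. no push and no pull is contained in $[t,n-T_0)$;

   b. the word on $[n-T_0,n)$ is a pause;

   c. the word on $[n,n+T)$ is a push;

   d. the next $T_0$ letters form a pause;

   e. the rest of the block, if any, is safe.

   Events a and e each have probability at least $\frac12$, by (11). Events b and d have probability $1-o(1)$, uniformly in $n$ and $T$.

   On $F_{n,T}$, property (6) shows that $n$ is the first index not less than $t$ at which a push begins. The length of that push is determined. So the events $F_{n,T}$ are disjoint, and their union has probability at least
$$\left(\tfrac14-o(1)\right)\sum_{\text{core}}\alpha_n^+\ge\tfrac1{28}-o(1).$$
With probability $1-o(1)$, the last $2T_0$ letters of the block form two pauses. By (6) the push then ends before them, so the block lifts. This proves the claim.

5. *Conclusion.* Take a late group with $K-1$ chosen positive blocks. With probability at least $30^{-2K}$, these blocks lift and the others hold. By Proposition 3.1, the $j$-th of the $K-1$ pushes then clears some $g_j\in\mathcal G$. By Proposition 3.2, the word of the group maps $E_1$ into $E_K$ for the staircase built on these humps.

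   There are finitely many staircases. Hence, for one of them and for infinitely many groups, the word of the group maps $E_1$ into $E_K$ with probability at least $q=30^{-2K}|\mathcal G|^{1-K}$.

   For this staircase, (10) confines $X_n$ to a bounded set with probability tending to one. Then (9) with $j=1$ and step 1 give $\mathbb P(X_n\in E_1)\to1$. At the ends of the groups just selected we obtain $\mathbb P(X_n\in E_K)\ge q-o(1)$. This contradicts (10). ∎

## 4. Optimality of the Gaussian Perturbation

In this section $N$ is arbitrary, $\kappa\le1$ and $J\in\mathcal J_\kappa$. The bound $J(y)\le J(x)+(\nabla J(x),y-x)+\frac12|y-x|^2$ can be written
$$J(y)-J(x)\le\tfrac12|y-Q(x)|^2-\tfrac12|\nabla J(x)|^2.\tag{12}$$
In particular, $J\le J(x)$ on the segment $[x,Q(x)]$.

The *action* of a sequence $x_0,\dots,x_T$ is
$$I=\sum_{k<T}|x_{k+1}-Q(x_k)|^2.$$
Let $V(x,y)$ be the infimum of the actions of the sequences from $x$ to $y$. Let $H(x,y)$ be the infimum, over continuous paths from $x$ to $y$, of the maximum of $J$ on the path. The next two propositions show that climbing to a saddle costs between $4-\kappa$ and $4$ per unit of height. We then use the method of trees of [3].

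PROPOSITION 4.1. *If $x_0,\dots,x_T$ has action $I$, then $x_0$ and $Q(x_T)$ are joined by a continuous path on which $J\le J(x_0)+I/(4-\kappa)$.*

*Proof.*

1. Define
$$W(x)=J(x)-\frac{|\nabla J(x)|^2}{2(2-\kappa)}.$$
By (12), $J(Q(x))\le W(x)\le J(x)$. We claim that, for all $x,y$,
$$W(y)-W(x)\le\frac{|y-Q(x)|^2}{4-\kappa}.\tag{13}$$

2. Put $z=y-x$, $g=\nabla J(x)$ and $v=\nabla J(y)-g$. The interpolation inequality of [17], proved again in Appendix A2, reads
$$J(y)-J(x)\le\left(g+\tfrac12v,z\right)+\frac\kappa4|z|^2-\frac{|v|^2}{4\kappa}.\tag{14}$$
With $u=g-(1-\kappa/2)z$, it gives
$$\frac{|z+g|^2}{4-\kappa}-W(y)+W(x)\ \ge\ \frac{|u|^2}{4-\kappa}+\frac{(u,v)}{2-\kappa}+\frac{2+\kappa}{4\kappa(2-\kappa)}|v|^2.$$
This quadratic form is nonnegative when $\kappa(4-\kappa)\le(2-\kappa)(2+\kappa)$, that is, when $\kappa\le1$. This proves (13).

3. Let $h=J(x_0)+I/(4-\kappa)$. By (13), $W\le h$ at each $x_k$ and on each segment $[Q(x_k),x_{k+1}]$. The image of this segment under $Q$ is therefore a path in $\{J\le h\}$ from $Q(Q(x_k))$ to $Q(x_{k+1})$. The segments $[x_0,Q(x_0)]$ and $[Q(x_k),Q(Q(x_k))]$ also lie in $\{J\le h\}$. Joining these pieces gives the required path. ∎

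PROPOSITION 4.2. *Let $s\in\mathcal C$, and let $C$ be a component of $\{J<J(s)\}$ whose closure contains $s$. There are $x,y\in\mathcal C\cap C$ such that*
$$V(x,s)\le4(J(s)-J(x)),\qquad V(s,y)=0.$$

*Proof.* Let $z\in C$.

1. By (12), the points $Q^k(z)$ stay in $C$ and their increments tend to zero. By (3.3) they converge to some $y\in\mathcal C\cap C$. The sequences $s,z,Q(z),\dots,Q^k(z),y$ show that $V(s,y)\le|z-s|^2$.

2. Let $\xi$ solve $\dot\xi=\nabla J(\xi)$ on $(-\infty,0]$, with $\xi(0)=z$. As $t\to-\infty$ it converges to some $x\in\mathcal C\cap C$, and $\int_{-\infty}^0|\dot\xi|^2=J(z)-J(x)$. For $t\le-1$ put
$$p(t)=\xi(t+1)-Q(\xi(t))=\dot\xi(t)+\int_0^1\dot\xi(t+u)\,du.$$
Minkowski's inequality gives $\int_{-\infty}^{-1}|p|^2\le4(J(z)-J(x))$. Hence, for some $\tau\in[0,1]$,
$$\sum_{k\ge1}|p(-\tau-k)|^2\le4(J(s)-J(x)).$$
By Gronwall's lemma, $|Q(\xi(-\tau))-s|\le6|z-s|$. The sequences $x,\xi(-\tau-k),\dots,\xi(-\tau),s$, with $k\to\infty$, yield
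$$V(x,s)\le4(J(s)-J(x))+36|z-s|^2.$$

3. Let $z\to s$ along a sequence on which $x$ and $y$ are constant. ∎

For $r\in\mathcal C$, an *$r$-tree* is a set of arrows $x\to y$ between points of $\mathcal C$, without cycles, with one arrow leaving each $x\ne r$ and none leaving $r$.

PROPOSITION 4.3. (i) *Every $r$-tree satisfies $\sum_{x\to y}(H(x,y)-J(x))\ge D(J)+J(r)-m$.*

(ii) *Some $x^*$-tree satisfies $\sum_{x\to y}V(x,y)\le4D(J)$.*

*Proof.*

1. Each component of $\{J<h\}$ that does not contain $r$ contains a critical point. It is therefore left by some arrow $x\to y$, for which $J(x)<h\le H(x,y)$. There are $\nu(h)-\mathbf 1_{\{h>J(r)\}}$ such components. Integrating over $h>m$ gives (i).

2. Let $C$ be a component of $\{J<h\}$. For $t\le h$, let $\nu_C(t)$ count the components of $\{J<t\}$ inside $C$. We show, by induction on the size of $\mathcal C\cap C$, that each $r\in\mathcal C\cap C$ is the root of a tree on $\mathcal C\cap C$ with
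$$\sum_{x\to y} V(x,y)\le4\int_{-\infty}^h\left(\nu_C(t)-\mathbf 1_{\{t>J(r)\}}\right)dt.\tag{15}$$
For large $h$ and $r=x^*$, this is (ii).

3. Let $h'$ be the largest critical value in $C$, attained at the critical points $s_1,\dots,s_l$. Let $C_1,\dots,C_k$ be the components of $\{J<h'\}$ in $C$; there may be none. For $h'<t<h$, the gradient flow retracts $C$ onto the compact set $C\cap\{J\le t\}$. These nested sets are thus connected, and so is their intersection $C'=C\cap\{J\le h'\}$.

   By the implicit function theorem, a noncritical point of $C'$ at level $h'$ belongs to exactly one $\overline{C_j}$. Hence $C'$ is the union of the closed sets $\overline{C_j}$ and $\{s_i\}$, and two of the $\overline{C_j}$ can meet only at points $s_i$. It follows that the bipartite graph which joins $s_i$ to $C_j$ when $s_i\in\overline{C_j}$ is connected. If $k=0$, then $l=1$ and the empty tree satisfies (15).

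4. Take a spanning tree of this graph, directed towards the vertex that contains $r$. Using Proposition 4.2, replace each arrow $s_i\to C_j$ by an arrow $s_i\to y\in C_j$ of zero cost. Replace each arrow $C_j\to s_i$ by an arrow $x_j\to s_i$, with $x_j\in C_j$, of cost at most $4(h'-J(x_j))$.

   Inside $C_j$, use the tree given by the induction hypothesis, rooted at $x_j$, or at $r$ if $r\in C_j$. A component not containing $r$ costs, with its outgoing arrow, at most $4\int_{-\infty}^{h'}\nu_{C_j}$. Summing gives (15) with $h'$ in place of $h$. This suffices, since the integrand is nonnegative. ∎

Let $\mathcal K_\lambda$ be the transition kernel of (1) when $P_n=\lambda Z_n$, with $\lambda\le1$ constant. It has a unique invariant law $\pi_\lambda$, for which $J$ is integrable (Appendix A3). Set
$$\mathcal C^*=\Big\{x\in\mathcal C:\ J(x)\le m+\frac{\kappa}{4-\kappa}D(J)\Big\}.$$

PROPOSITION 4.4. *As $\lambda\to0$, the $\pi_\lambda$-measure of every neighbourhood of $\mathcal C^*$ tends to one.*

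*Proof.* Fix a small $\varepsilon>0$. Let $B_x$, $x\in\mathcal C$, be disjoint open balls centred at $x$, of any common radius $\delta$ with $20\delta^2\le\varepsilon$. Let $B$ be their union, and let $\omega=\inf_{E\setminus B}|\nabla J|^2>0$.

1. Invariance and (12) give $\int|\nabla J|^2d\pi_\lambda\le N\lambda^2$. Hence $\pi_\lambda(B)\to1$.

2. For each pair $x\ne y$ in $\mathcal C$, choose a sequence from $x$ to $y$ of action at most $V(x,y)+\varepsilon$. Repeating $x$ costs nothing, so we may assume that all these sequences have the same length $T$ and begin with $x,x$.

   Let $\tau$ be the first positive multiple of $T$ such that $X_\tau\in B$. The restriction of $\pi_\lambda$ to $B$ is invariant for this first return. So the vector $(\pi_\lambda(B_x))_{x\in\mathcal C}$ is invariant for the stochastic matrix
$$q(x,y)=\frac1{\pi_\lambda(B_x)}\int_{B_x}\mathbb P_z(X_\tau\in B_y)\,\pi_\lambda(dz).$$

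3. The density of $(X_1,\dots,X_T)$ is $(2\pi\lambda^2)^{-NT/2}\exp(-I/2\lambda^2)$. Moving the first point of the chosen sequence to $z\in B_x$ adds at most $4\delta^2$ to its action. Integrating over a small fixed neighbourhood of the other points gives, for small $\lambda$,
$$q(x,y)\ge\exp\big(-(V(x,y)+3\varepsilon)/2\lambda^2\big).\tag{16}$$

4. Put $v=(4-\kappa)(H(x,y)-J(x))$. Start from $z\in B_x$, and let $I$ be the action of $X_0,\dots,X_{MT}$, where $M$ is a large fixed integer.

   a. Suppose that $\tau\le MT$ and $X_\tau\in B_y$. Then $|Q(X_\tau)-y|\le2\delta$. Extend the path of Proposition 4.1 by the segments $[x,z]$ and $[Q(X_\tau),y]$. This gives $H(x,y)\le J(x)+I/(4-\kappa)+5\delta^2$, so $I\ge v-\varepsilon$.

   b. Suppose that $\tau>MT$. Summing (12) gives $(M-1)\omega\le2(J(z)-m)+I$. So $I\ge v$ if $M$ is large enough, uniformly in $z$ and $\lambda$.

   The variable $I/\lambda^2$ has the chi-square law with $NMT$ degrees of freedom. Therefore, for small $\lambda$,
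$$q(x,y)\le\exp\big(-(v-2\varepsilon)/2\lambda^2\big).\tag{17}$$

5. For an irreducible finite chain, the invariant weight of $r$ is proportional to the sum, over all $r$-trees, of $\prod_{x\to y}q(x,y)$ ([3], Chapter 6, Lemma 3.1). By (16), (17) and Proposition 4.3,
$$\frac{\pi_\lambda(B_r)}{\pi_\lambda(B_{x^*})}\le|\mathcal C|^{|\mathcal C|}\exp\left(-\frac{(4-\kappa)(J(r)-m)-\kappa D(J)-5|\mathcal C|\varepsilon}{2\lambda^2}\right).$$
If $\varepsilon$ is small enough, this tends to zero for every $r\in\mathcal C\setminus\mathcal C^*$. Step 1 completes the proof. ∎

THEOREM 4.5. *Let $\mu L\le1$ and $J\in\mathcal J_L$. Let $P$ be the Gaussian perturbation with schedule* (5.1), *or with schedule* (5.2) *and $c$ larger than a constant depending on $J$ and $\mu$. Then $\operatorname{dist}(X_n,\mathcal C^*)\to0$ in probability. In particular,*
$$e(J,P)\le\frac{\mu L}{4-\mu L}D(J).$$

*Proof.* By Appendix A3, the total variation distance between the law of $X_n$ and $\pi_{\lambda_n}$ tends to zero. Apply Proposition 4.4. ∎

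Schedule (5.1) does not depend on $J$. Theorems 3.3 and 4.5 therefore give the main result.

THEOREM 4.6. *Let $0<\mu L\le1$, $N\ge1$ and $K\ge2$. Then* (2) *holds, the supremum being taken over the functions of $\mathcal J_L$ with exactly $K$ local minima. The minimum is attained by the Gaussian perturbation with schedule* (5.1).

This determines how small the fixed parameter must be for exact convergence.

COROLLARY 4.7. *Let $0<\beta<1/3$. Consider the functions $J\in\mathcal J_L$ whose critical values other than $m$ are at least $m+\beta D(J)$, and put*
$$\mu^*=\frac{4\beta}{(1+\beta)L}.$$
*If $\mu<\mu^*$, the Gaussian perturbation with schedule* (5.1) *gives $e(J,P)=0$ for all these functions. If $\mu>\mu^*$, no independent perturbation does.*

*Proof.* If $\mu<\mu^*$, then $\kappa<1$ and $\kappa/(4-\kappa)<\beta$. So $\mathcal C^*$ contains only global minimizers. If $\mu>\mu^*$, apply Theorem 3.3 with $K=2$, small $\varepsilon$, and $\min\{L,1/\mu\}$ in place of $L$. The second lowest critical value of the resulting function is $m'$. ∎

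## 5. Perturbations with Arbitrary Dependence in Time

The proof of Theorem 3.3 uses independence to insert pauses. A dependent perturbation need not allow them, and could explore both sides of a barrier before choosing one. By a different argument, we show that such a perturbation also fails for the usual step $\mu=1/L$. The final choice between two wells turns out to be made by a decision list, in the sense of Rivest [14]. Each test in the list gives a large weight to one evaluation of the gradient, whereas comparing the wells requires its integral.

Let $\Omega$ be the open unit ball of $\mathbb R^{17}$, and let
$$\mathcal V=\Big\{v\in\mathbb R^{17}:\ v_i\ge0\text{ for all }i,\ \ \sum v_i\le4,\ \ \max v_i\ge\tfrac12\Big\}.$$
A *list* is a finite sequence of functions $u_j\in C^2(\Omega)$ with signs $s_j=\pm1$, such that $s_j\nabla u_j\in\mathcal V$ and $\max_ju_j\ge0$ everywhere. Its *output* at $\theta$ is $s_j$, where $j$ is the first index with $u_j(\theta)>0$. Since the gradients do not vanish, the output is defined almost everywhere.

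PROPOSITION 5.1. *There is $\varepsilon>0$ such that, if all the Hessians in a list have norm at most $\varepsilon$, its output differs from $\operatorname{sign}\sum\theta_i$ on a set of measure at least $\varepsilon$.*

*Proof.* Suppose there are lists for which both the Hessians and the measure of the error set tend to zero. Let $\Sigma$ be the hyperplane $\sum\theta_i=0$, and write $\bar v$ for the orthogonal projection of $v$ on $\Sigma$.

1. A convex combination of two members of $\mathcal V$ has a coordinate at least $\frac14$, and the sum of its coordinates is at most $4<\frac{17}4$. So it is not a multiple of $(1,\dots,1)$. By compactness there is $a\in(0,1)$ such that
$$|t\bar v+(1-t)\bar v'|\ge2a\qquad(v,v'\in\mathcal V,\ 0\le t\le1).\tag{18}$$

2. In a list, let $j$ be the first index with $u_j(0)\ge-a$. Keep $u_1,\dots,u_{j-1}$ and the lowered function $u_j-u_j(0)-a$, with their signs. Add the two functions $-5\pm\theta_1$, with signs $\pm$. Let $F^\pm$ be the maximum of the resulting functions of sign $\pm$. Then $\max\{F^+(0),F^-(0)\}=-a$. The original list outputs $+1$ wherever $F^+>0>F^-$, and $-1$ wherever $F^->0>F^+$.

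3. The functions $F^\pm$ are $4$-Lipschitz and bounded at $0$. Along a subsequence of lists they converge uniformly, and we keep the same names for the limits. Since the Hessians tend to zero, for each $\theta\in\Omega$ there are $v^\pm\in\mathcal V$ such that
$$F^\pm(\theta')\ge F^\pm(\theta)\pm(v^\pm,\theta'-\theta)\qquad(\theta'\in\Omega).\tag{19}$$
In particular $F^\pm$ are convex.

   The open set $\{F^+>0>F^-\}$ cannot meet $\{\sum\theta_i<0\}$, for otherwise all late lists would err on a fixed ball. Being open, it misses $\Sigma$ too. The same holds with the signs exchanged. Hence $F^+F^-\ge0$ on $\Sigma\cap\Omega$.

4. On a ray from $0$, each of $F^\pm$ is negative before its first zero and positive after it, by convexity. Step 3 then shows that $\{F^+<0\}$ and $\{F^-<0\}$ have the same intersection $\Gamma$ with $\Sigma\cap\Omega$. This is an open convex neighbourhood of $0$ in $\Sigma$. By (18), and (19) at $\theta=0$, it omits a point of $\Sigma$ of norm $\frac12$. So its boundary in $\Sigma$ meets $\Omega$.

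5. The points with a unique supporting hyperplane are dense in the boundary of a convex body. Choose such a point $\theta\in\partial\Gamma\cap\Omega$. There $F^\pm(\theta)=0$. By (19), the nonzero vectors $\bar v^+$ and $-\bar v^-$ are both outward normals to $\Gamma$ at $\theta$. They are therefore positively proportional, which contradicts (18). ∎

THEOREM 5.2. *Let $\mu L\ge1$ and $N\ge1$. There is a family of functions $J_\theta\in\mathcal J_L$, indexed by a ball of $\mathbb R^{17}$ and each with exactly two local minima, with the following property. For every perturbation, independent or not, $e(J_\theta,P)>0$ on a set of parameters of positive Lebesgue measure.*

*Proof.* We may take $\kappa=1$ and $N=1$.

1. *The family.* Let $\psi=(\psi_1,\dots,\psi_{17})$ be a smooth $2$-periodic partition of unity on $\mathbb R$. Choose it so that at most two of the $\psi_i$ are nonzero at any point, and all have the same integral over a period. Set
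$$G_\theta(z)=\tfrac23z+(\theta,\psi(z)).$$
For $|\theta|<r_0$, with $r_0$ small, we have $\frac12\le G_\theta'\le\frac34$ and $|G_\theta(\pm1)|<1$. Let $\Pi$ be the projection on $[-1,1]$, and define
$$Q_\theta=\Pi\circ G_\theta^{-1},\qquad J_\theta'(x)=x-Q_\theta(x).$$
Since $0\le Q_\theta'\le2$ almost everywhere, $J_\theta'$ is $1$-Lipschitz. The critical points are the local minimizers $\pm1$ and one maximizer between them, and $J_\theta\in\mathcal J_1$. By Fubini's theorem,
$$J_\theta(1)-J_\theta(-1)=-\int_{-1}^1Q_\theta=\int_{-1}^1G_\theta=\frac2{17}\sum\theta_i.$$
So, for almost every $\theta$, the global minimizer is $-\operatorname{sign}\sum\theta_i$.

2. *Reduction to one word.* Suppose that $e(J_\theta,P)=0$ for almost every $\theta$, and fix $r<r_0$. By dominated convergence and Fubini's theorem, there are deterministic words $(p_0,\dots,p_{n-1})$ whose iterates $x_k=x_k(\theta)$ satisfy
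$$-\operatorname{sign}Q_\theta(x_n)=\operatorname{sign}\sum\theta_i\tag{20}$$
on all but an arbitrarily small fraction of the ball $r\Omega$.

3. *The word defines a list.* Put $p_{-1}=x_0$, $z_0=0$ and
$$z_{k+1}=G_\theta(z_k)-p_{n-k-1}\qquad(0\le k\le n).$$
Put also $y_k=Q_\theta(x_{n-k})\in[-1,1]$ for $k\le n$, and $y_{n+1}=0$. If $|z_k|<1$, then $y_k-z_k$ has the sign of $x_{n-k}-G_\theta(z_k)=y_{k+1}-z_{k+1}$. If $|z_k|>1$, it has the sign of $-z_k$. Consequently, off the zeros of the functions
$$z_1-1,\ -z_1-1,\ \dots,\ z_n-1,\ -z_n-1,\ z_{n+1},\ -z_{n+1},\tag{21}$$
the left side of (20) is the output of the sequence (21), taken with the signs $+,-,\dots,+,-$.

4. *Derivatives.* We have
$$\nabla_\theta z_{k+1}=G_\theta'(z_k)\nabla_\theta z_k+\psi(z_k).$$
By induction, $\nabla_\theta z_k\in\mathcal V$ for $k\ge1$. A second differentiation gives $\|\nabla^2_\theta z_{k+1}\|\le\frac34\|\nabla^2_\theta z_k\|+c_1$, where $c_1$ depends only on $\psi$ and $r_0$. So the Hessians are bounded by $4c_1$, whatever the word.

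   Replace each function $u$ in (21) by $\theta\mapsto u(r\theta)/r$. We obtain a list on $\Omega$ with Hessians at most $4c_1r$. For small $r$, step 2 contradicts Proposition 5.1. ∎

For constrained problems the step need not be large, and two functions suffice.

THEOREM 5.3. *Let $\mu,L>0$ be arbitrary, and consider the projected method $X_{n+1}=\Pi(Q(X_n)+P_n)$ on $[-1,1]$, started at $x_0$. There are smooth concave functions $J_1,J_2$ with $|J_i''|\le L$, whose unique minimizers are $-1$ and $+1$ respectively, such that their iterates satisfy $X_n^1\ge X_n^2$ under every common perturbation. In particular, for every perturbation and every $n$,*
$$\mathbb P(X_n^1\ge0)+\mathbb P(X_n^2\le0)\ge1.$$

*Proof.*

1. Let $\sigma=\kappa/2$, and let $\alpha>0$ be small. Choose a smooth $\varphi$ with $|\varphi'|\le\sigma$ and $-\sigma\alpha\le\varphi\le\alpha$. Require that $\varphi=\alpha$ on $[-1,-1+\alpha]\cup\{x_0,1\}$, and that $\varphi=-\sigma\alpha$ outside a set of length $O(\alpha)$. Define
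$$Q_2(x)=(1+\sigma)x+\sigma\alpha/2,\qquad Q_1=Q_2+\varphi,\qquad J_i'(x)=x-Q_i(x).$$
Then $-\kappa\le J_i''\le0$, and
$$J_2(1)-J_2(-1)=-\sigma\alpha<0,\qquad J_1(1)-J_1(-1)=\sigma\alpha+O(\alpha^2)>0.$$
This identifies the minimizers.

2. For all real $x$ we have $Q_1(\Pi(x+\alpha))\ge Q_2(\Pi x)+\alpha$. If $-1\le x\le1-\alpha$, this follows from $\varphi\ge-\sigma\alpha$. Otherwise it follows from $\varphi(\Pi(x+\alpha))=\alpha$.

   The map $Q_1\circ\Pi$ is nondecreasing, and $\varphi(x_0)=\alpha$. By induction, $Q_1(X_n^1)\ge Q_2(X_n^2)+\alpha$ for all $n$. Hence $X_{n+1}^1\ge X_{n+1}^2$. ∎

## 6. Concluding Remarks

For $\mu L\le1$ and independent perturbations, keeping the parameter fixed costs exactly the fraction $\mu L/(4-\mu L)$ of the total depth in the worst case. The Gaussian law chosen in [11], taken without truncation and cooled slowly, is optimal. It gives exact global convergence with a fixed parameter below the threshold of Corollary 4.7, in which the dimension does not appear.

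The negative results concern the iterates of (1), which uses gradients only. They do not apply to methods that compare values of $J$, such as the selection among trial points in Section 5 of [11], or to noise that depends on the state. They show that some such ingredient, or a variable step, or dependence in time, is needed for convergence on the whole class.

Two questions are left open. The first is whether a perturbation dependent in time can succeed on all of $\mathcal J_L$ when $\mu L<1$ and there is no projection. The second is the value of the left side of (2) for $1<\mu L<2$, where Theorem 3.3 shows only that it is at least $1/3$.

## Appendix

### A1. SMOOTHING IN PROPOSITION 3.1

The function $\bar g$ is $\kappa$-Lipschitz, positive on $(0,r)$, and equal to $\kappa x$ and $\kappa(r-x)$ near the ends. Take $0<t<1$ and a small $\delta$. On $[0,\delta]$, replace $t\bar g$ by the broken line through $(0,0)$, $(\delta^2,\sigma\delta^2)$ and $(\delta,t\kappa\delta)$. Do the same near $r$. The new function is $\kappa$-Lipschitz and lies strictly between $0$ and $\bar g$ on $(0,r)$.

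Extend it affinely and convolve it with a narrow even mollifier. The restriction to $[0,r]$ is a hump below $\bar g$, with area as close as we wish to $t\int\bar g$. The humps of width $r$ below $\bar g$ form a convex set, so every area in $(0,\int\bar g)$ is attained.

### A2. PROOF OF (14)

By (3.1), for every $\zeta\in E$,
$$J(y)+(\nabla J(y),\zeta-y)-\tfrac\kappa2|\zeta-y|^2\le J(\zeta)\le J(x)+(\nabla J(x),\zeta-x)+\tfrac\kappa2|\zeta-x|^2.$$
Compare the outer terms at $\zeta=(x+y)/2+v/(2\kappa)$.

### A3. COMPARISON WITH THE INVARIANT LAW

1. We use Theorems 1.3 and 3.2 of Hairer and Mattingly [7], in the following form. Let a Markov kernel satisfy $\mathcal KU\le\gamma U+b$, with $U\ge0$, $0<\gamma<1$ and $b>0$. Put $R=4b/(1-\gamma)$. Assume that $\mathcal K(x,\cdot)\ge\varepsilon\chi$ on $\{U\le R\}$, for a probability measure $\chi$ and some $0<\varepsilon<1$. Then $\mathcal K$ has a unique invariant law, and $U$ is integrable for it. Moreover, with $\beta=\varepsilon/(2b)$, the kernel contracts the distance $\int(1+\beta U)\,d|\pi-\pi'|$ between probability measures by the factor
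$$\max\left\{1-\frac\varepsilon2,\ \frac{2+R\beta(3+\gamma)/4}{2+R\beta}\right\}\le1-c_2\varepsilon,$$
where $c_2>0$ depends only on $\gamma$.

2. Take $U=J-m$. By (12), $\mathcal K_\lambda U\le U-\frac12|\nabla J|^2+\frac12N\lambda^2$. We have $U(x)\le\frac12|x-x^*|^2$, and $|\nabla J(x)|\ge\eta|x|$ for large $|x|$. So the first hypothesis holds with $\gamma$ and $b$ independent of $\lambda\le1$. Likewise $\sup_n\mathbb EU(X_n)<\infty$ under (5.1) or (5.2), and $\int U\,d\pi_\lambda\le b/(1-\gamma)$.

   The second hypothesis holds with $\chi$ uniform on the unit ball and $\varepsilon=\exp(-c_3/\lambda^2)$, for some constant $c_3$ depending on $J$.

3. Let $k=\lfloor n^{1/3}\rfloor$. For $n-k\le j<n$ we have $\lambda_j/\lambda_n=1+O(k/n)$. The laws of $\lambda_jZ_j$ and $\lambda_nZ_j$ are thus $O(k/n)$ apart in total variation. Replacing the last $k$ kernels by $\mathcal K_{\lambda_n}$ changes the law of $X_n$ by $O(k^2/n)$. By steps 1 and 2, the total variation distance from this law to $\pi_{\lambda_n}$ is
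$$O(k^2/n)+O\big(\exp(-c_2\,k\,e^{-c_3/\lambda_n^2})\big).$$
This tends to zero under (5.1), and under (5.2) when $c>3c_3$.
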